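# Exact Conjugate Inference Under Censoring: Silence as Pseudo-Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sensor networks save communication by withholding unsurprising measurements, and they save computation by using conjugate priors. The two practices conflict, because silence carries information that the usual hyperparameter update omits. For every regular exponential family, this paper determines all censoring rules under which the posterior stays conjugate. Under each of them, silence is equivalent to a batch of pseudo-measurements, and what remains in the buffer is distributed as fresh data.

For identical sensors observing a static parameter over a reliable synchronous network, these rules give an algorithm with an exact posterior and an exact formula for its expected error. For log-concave families, and for bounded-support families with a bounded density or on a lattice, the algorithm is optimal among conjugate protocols as the broadcast rate tends to zero. In that limit, conjugacy costs exactly a factor $(d+4)/(d+2)$ in long-run error relative to unrestricted protocols, where $d$ is the parameter dimension. For scalar log-concave families, error plus communication cost is within a universal constant factor of the unrestricted optimum at every price of communication.

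*Key words:* Censoring, Conjugacy, Event-Triggered Estimation, Exponential Families

## 1 INTRODUCTION

When measurements come from an exponential family, a team of agents can maintain a common posterior by adding sufficient statistics to a few hyperparameters. Mu, Chowdhary and How [1] combined this with censoring. In their Value of Information based Distributed Sensing (VoIDS) algorithm, an agent buffers measurements and broadcasts only when the buffer would move the common posterior by more than a threshold.

While an agent is silent, VoIDS leaves the hyperparameters unchanged. This is not Bayes' rule, since silence shows that the buffer agrees with the common belief. The true posterior contains, for every silent agent, the probability that a random walk has stayed inside a moving region. These factors generally have no closed form. A designer therefore seems forced to give up data-dependent censoring, exact inference, or closed-form updates.

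This paper shows how to keep all three, and determines what keeping them costs.

### 1.1 Related Work on Inference Under Censoring

Censoring sensors were introduced for detection in [2]. For estimation, Msechu and Giannakis [3] retain the likelihood of the censoring event and handle it numerically. Information-based triggers have since been extended to filtering [4,5], with beliefs that are not the exact posteriors given the silences.

The closest work is that of Han et al. [6], extended to several sensors in [7]. They found that a randomized trigger with a Gaussian-shaped silence probability keeps the Kalman filter exact. Their construction rests on multiplying Gaussian densities. Another exact case is the classical right-censoring of an exponential lifetime. The scalar trigger of [6] and lifetime censoring are both instances of Theorem 1 below.

The kernel in that theorem is known in other roles. Up to scale, it is the classical unbiased estimator of a density [8] and the kernel used in data thinning [9]. Here it serves as the probability of staying silent.

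Without the conjugacy requirement, the best tradeoff for sampling Brownian motion is known [10,11]. Rearrangement arguments show that threshold rules for symmetric sources remain optimal when the estimator uses silence [12,13]. Section 5.3 adapts these results to posteriors, as a benchmark.

### 1.2 Motivation and Contribution

The goal of [1] was closed-form Bayesian inference that makes the best use of the available bandwidth. The results below address that goal for a static parameter, identical sensors and a reliable synchronous network.

1. For every regular family, Theorems 1 and 2 identify all censoring rules that preserve conjugacy. They lead to an exact algorithm, Pseudo-Data Censoring (PDC).
2. For every conjugate protocol, Theorem 3 gives the expected symmetrized Kullback–Leibler (KL) error as exactly $dn/\nu$. Here $n$ is the total buffer size and $\nu$ is the posterior's sample-size hyperparameter. This holds at every time and for every network size.
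3. For the families of Assumption 3, which include the Gaussian and Poisson models of [1], PDC is optimal among conjugate protocols as the broadcast rate vanishes (Theorems 4 and 5). Its long-run error is then $(d+4)/(d+2)$ times the unrestricted optimum (Corollary 3).
4. For scalar log-concave families, a version of PDC is within a universal constant factor of every protocol at every price of communication (Theorem 7).

Section 2 fixes the model. Sections 3 and 4 treat one agent and the network. Section 5 proves the optimality results, Section 6 works out examples, and Section 7 concludes.

## 2 BACKGROUND

### 2.1 Bayesian Inference

Identify a measurement with its sufficient statistic $z\in\mathbb R^d$, whose law is
$$P_\theta(dz)=\exp\{\theta^Tz-A(\theta)\}\,h(dz).$$
A *conjugate density* [14] is a probability density of the form
$$\pi_{\omega,\nu}(\theta)\propto\exp\{\theta^T\omega-\nu A(\theta)\},\qquad \nu>0 .$$

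**Assumption 1** The family is regular: $\Theta=\{A<\infty\}$ is open and nonempty, and $h$ is not carried by a hyperplane. The parameter has prior $\pi_{\omega_0,\nu_0}$. Given $\theta$, each of $N$ agents takes one independent measurement from $P_\theta$ per time step.

The following facts are standard [15]. The function $A$ is smooth, strictly convex, and tends to infinity at the boundary of $\Theta$. The mean $m=\nabla A$ is a diffeomorphism from $\Theta$ onto the interior of the convex support of $h$. The covariance is $I=\nabla^2A$. By convexity, uniformly for $\theta$ in a compact set,
$$A(\vartheta)-A(\theta)-(\vartheta-\theta)^Tm(\theta)\ \ge\ c\min\{|\vartheta-\theta|^2,|\vartheta-\theta|\}. \tag{1}$$

Let $\nu\to\infty$ while the mode $\hat\theta$ of $\pi_{\omega,\nu}$ stays in a compact set. By (1) and dominated convergence,
$$\xi=\sqrt\nu\,I(\hat\theta)^{1/2}(\theta-\hat\theta)\ \longrightarrow\ \mathcal N(0,\mathrm{Id}) \tag{2}$$
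under $\pi_{\omega,\nu}$, in total variation and in all moments, with $\mathbb Ee^{|\xi|}$ eventually bounded.

Call a real number $n\ge0$ *admissible* if $e^{nA}$ is the Laplace transform on $\Theta$ of a measure $h_n$, and write
$$P^n_\theta(dx)=e^{\theta^Tx-nA(\theta)}h_n(dx).$$
For integer $n$ this is the law of a sum of $n$ measurements, with $h_0=\delta_0$. In the Gaussian and Poisson families every $n\ge0$ is admissible. The *standardized* version of $S\sim P^n_\theta$ is $X_n=I(\theta)^{-1/2}(S-nm(\theta))$.

### 2.2 Distributed Inference

**Assumption 2** Communication is synchronous and reliable. Every broadcast is relayed to all agents before the next slot, so silence is also observed by all.

In a *protocol*, each round of measurements is followed by finitely many slots. The public history $H$, which may include a shared random seed, determines the owner of the next slot and the end of the round. The owner stays silent or broadcasts an arbitrary message, using $H$, its own data and private randomness. As in [1], only broadcasts are charged, and each has the same relay cost.

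Let $\pi_t$ be the true posterior given $H$ at the end of step $t$, and let $\pi_t^c$ be the posterior given all measurements. The error is
$$e[t]=D_{\rm KL}(\pi_t\|\pi^c_t)+D_{\rm KL}(\pi^c_t\|\pi_t).$$
The first term is the direction used in [1].

**Definition 1** A protocol is *conjugate* if, almost surely, the posterior given $H$ is a conjugate density after every slot.

Let $Z_i$ be the sum of all measurements of agent $i$ so far.

**Lemma 1** At each slot of step $t$ there are measures $\mu_1,\dots,\mu_N$, determined by $H$, with the following properties.

(a) Given $H$ and $\theta$, the $Z_i$ are independent with laws $Q_{i,\theta}(dx)\propto e^{\theta^Tx}\mu_i(dx)$.

(b) The likelihood of $H$ is proportional to $\prod_iL_i(\theta)$, where $L_i(\theta)=e^{-tA(\theta)}\int e^{\theta^Tx}\mu_i(dx)$. A slot changes only its owner's factor, and a new measurement changes none.

(c) At the end of the step,
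$$\mathbb E\big[e[t]\mid H\big]=\sum_i\iint D_{\rm KL}(Q_{i,\theta}\|Q_{i,\theta'})\,\pi_t(d\theta)\,\pi_t(d\theta'). \tag{3}$$

**Proof** Fix a reference value $\theta^\circ$. Under it, the agents' data and private seeds are independent. Each slot conditions on a function of $H$ and of one agent's variables. This preserves conditional independence and leaves the other agents' laws unchanged. Changing measure by
$$\prod_i\exp\{(\theta-\theta^\circ)^TZ_i-tA(\theta)+tA(\theta^\circ)\}$$
gives (a) and (b).

For (c), put $Q_\theta=\prod_iQ_{i,\theta}$ and $\bar Q=\int Q_\theta\,\pi_t(d\theta)$. The two terms of $e[t]$ have conditional means $\int D_{\rm KL}(\bar Q\|Q_{\theta'})\pi_t(d\theta')$ and $\int D_{\rm KL}(Q_\theta\|\bar Q)\pi_t(d\theta)$. Now integrate over $\theta'$ the standard identity (see [16])
$$\int D_{\rm KL}(Q_\theta\|Q_{\theta'})\pi_t(d\theta)=\int D_{\rm KL}(Q_\theta\|\bar Q)\pi_t(d\theta)+D_{\rm KL}(\bar Q\|Q_{\theta'}).\qquad∎$$

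## 3 CENSORING RULES THAT PRESERVE CONJUGACY

Consider one agent holding a buffer $S\sim P^n_\theta$. Let $s(x)$ be its probability of staying silent given $S=x$. By sufficiency, $s$ does not depend on $\theta$, even if the rule uses the individual measurements.

**Theorem 1** Let the family be regular, and let silence have positive probability. For $a\in\mathbb R^d$ and $k\in\mathbb R$, the following are equivalent.

(i) Silence turns the prior $\pi_{\omega,\nu}$ into $\pi_{\omega+a,\nu+k}$.

(ii) For some $c>0$ and all $\theta$, $\ \mathbb P_\theta(\text{silence})=c\,e^{\theta^Ta-kA(\theta)}$.

(iii) The number $n-k$ is admissible and, for some $c>0$,
$$s(x)\,h_n(dx)=c\,h_{n-k}(dx-a). \tag{4}$$

In that case $0\le k\le n$. Moreover, for every $\theta$, the law of $S-a$ given silence is $P_\theta^{n-k}$.

**Proof** Condition (ii) can be written as
$$\int e^{\theta^T(x-a)}s(x)\,h_n(dx)=c\,e^{(n-k)A(\theta)}.$$
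The logarithm of the left side is convex, so $n-k\ge0$. Uniqueness of Laplace transforms on an open set now shows that (ii) and (iii) are equivalent.

Suppose (ii) holds with $k<0$. Since probabilities are at most one, $A$ is bounded above on $\Theta$ by an affine function. If $\Theta$ has a boundary, this contradicts the blow-up of $A$ there. If $\Theta=\mathbb R^d$, it forces the convex function $A$ to be affine, which is also impossible. Hence $k\ge0$.

Bayes' rule and continuity in $\theta$ make (i) and (ii) equivalent. The last claim follows by multiplying (4) by $e^{\theta^Tx-nA(\theta)}$ and normalizing. ∎

Silence thus delivers $k$ pseudo-measurements with sum $a$. A rule that does so exists exactly when $n-k$ is admissible and
$$C_{n,k}(a)=\operatorname*{ess\,sup}_x\frac{dh_{n-k}(\cdot-a)}{dh_n}(x)$$
is finite, where $C=\infty$ if the derivative does not exist. The rule that is silent most often is
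$$s_{n,k,a}(x)=\frac1{C_{n,k}(a)}\,\frac{dh_{n-k}(\cdot-a)}{dh_n}(x). \tag{5}$$
Set $s_{n,k,a}=0$ when $C=\infty$.

**Corollary 1** Leaving the hyperparameters unchanged after silence is correct if and only if $s$ is constant almost everywhere.

**Proof** Take $a=0$ and $k=0$ in (4). ∎

Condition (ii) does not involve the prior, so it also applies outside the static model.

**Corollary 2** Let $S_1,S_2,\dots$ be independent given a latent process. Suppose $S_j$ is a buffer of size $n_j$ from a regular family whose natural parameter is any function of that process. Censor each $S_j$ once by (5), choosing $(a_j,k_j)$ from the public history, and otherwise send it in full. Then the exact posterior of the process is the uncensored one, with $(a_j,k_j)$ substituted for each censored $(S_j,n_j)$.

**Proof** A silence contributes the likelihood in (ii). A broadcast contributes the usual likelihood times $1-s(S_j)$, which is free of the latent process. ∎

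## 4 PSEUDO-DATA CENSORING (PDC)

The last claim of Theorem 1 allows censoring to be repeated. After subtracting the pseudo-measurements, an agent again holds an ordinary buffer. Algorithm 1 uses this with integers $1\le k\le b$. The variables $\omega,\nu,n_1,\dots,n_N$ are public, and only $S_i$ is private.

**Algorithm 1** Pseudo-Data Censoring

```
 1: (ω, ν) ← (ω0, ν0);  (S_i, n_i) ← (0, 0) for all i
 2: for t = 1, 2, ... do
 3:    a ← kω/ν, rounded to the nearest lattice point for lattice data
 4:    for each agent i do
 5:       (S_i, n_i) ← (S_i + z_i[t], n_i + 1)
 6:       if n_i = b then
 7:          with probability s_{b,k,a}(S_i): stay silent;  Δ ← (a, k)
 8:          otherwise: broadcast S_i;  Δ ← (S_i, b)
 9:          (ω, ν) ← (ω, ν) + Δ;  (S_i, n_i) ← (S_i, n_i) − Δ
10:       end if
11:    end for
12: end for
```

Since $a$ is fixed at the start of the step, the agents may act simultaneously.

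**Theorem 2** Let Assumptions 1 and 2 hold.

(a) In any conjugate protocol there are, at each slot, public pairs $(a_i,k_i)$ such that the posterior has hyperparameters $\omega=\omega_0+\sum a_i$ and $\nu=\nu_0+\sum k_i$. Given $H$ and $\theta$, the buffers $S_i=Z_i-a_i$ are independent with laws $P_\theta^{n_i}$, where $n_i=t-k_i$. Every silence of positive probability satisfies (4).

(b) PDC is conjugate, and the variables it maintains are those of (a). This remains true if $b$, $k$ and $a$ are chosen from the public history.

**Proof** (a) By Lemma 1, the ratio of consecutive posteriors is proportional to the ratio of the owner's consecutive factors $L_i$. By induction, $L_i\propto e^{\theta^Ta_i-k_iA(\theta)}$. As in Theorem 1, this forces $\mu_i\propto h_{t-k_i}(\cdot-a_i)$, which gives the laws of the buffers. Theorem 1 then applies to every silence.

(b) Use induction on the statement of (a). A new measurement changes $P^{n_i}_\theta$ to $P^{n_i+1}_\theta$. A silence is covered by Theorem 1. A broadcast has likelihood proportional to $e^{\theta^TS_i-n_iA(\theta)}$ and empties the buffer. ∎

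**Theorem 3** Under Assumptions 1 and 2, every conjugate protocol satisfies, for all $t$ and $N$,
$$\mathbb E\big[e[t]\mid H\big]=\frac{d\sum_in_i}{\nu}. \tag{6}$$

**Proof** The symmetrized KL divergence between $P_\theta^n$ and $P_{\theta'}^n$ is $n(\theta-\theta')^T(m(\theta)-m(\theta'))$. By (3) and Theorem 2, the left side of (6) therefore equals $\big(\sum_i n_i\big)\operatorname{tr}\operatorname{Cov}_\pi(\theta,m(\theta))$, where $\pi=\pi_{\omega,\nu}$.

We integrate by parts, as in [14]. The density $\pi$ is log-concave, so it decays exponentially and is unimodal on lines. It also vanishes at the boundary of $\Theta$. Hence $(1+|\theta|)|\nabla\pi|$ is integrable and no boundary terms arise. From $\nabla\pi=(\omega-\nu m)\pi$ we obtain
$$\mathbb E_\pi[\nu m-\omega]=0,\qquad \mathbb E_\pi[\theta^T(\nu m-\omega)]=d .$$
The trace is therefore $d/\nu$. ∎

**Cost:** With a fixed cap $b$, an agent broadcasts at most once in $b$ steps. With the growing cap $b=\lceil\varepsilon t/(d+\varepsilon)\rceil$, the right side of (6) never exceeds $\varepsilon$, whatever the value of $N$. Each agent then broadcasts at most $1+\log T/\log(1+\varepsilon/d)$ times by step $T$.

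## 5 OPTIMAL USE OF BANDWIDTH

At a fixed bandwidth the natural scale of the error is $1/t$. Let $B[t]$ count the broadcasts in step $t$, and define
$$R=\limsup_{T\to\infty}\frac1{NT}\sum_{t\le T}\mathbb EB[t],\qquad D=\limsup_{T\to\infty}\frac1T\sum_{t\le T}t\,\mathbb Ee[t].$$
Let $D_{\rm conj}(r)$ and $D_{\rm all}(r)$ be the infima of $D$ subject to $R\le r$, over conjugate protocols and over all protocols respectively. Assumptions 1 and 2 hold throughout this section. The family, the prior and $N$ are fixed as $r\to0$. Put
$$c_d=\frac{d^2(d+4)}{2(d+2)^2},\qquad c_d^*=\frac{d^2}{2(d+2)} .$$

### 5.1 Performance of PDC

The constant $C$ in (5) is a supremum over all buffer values, so controlling it requires a condition on the tails.

**Assumption 3** One of the following holds.

(a) $h$ has a log-concave density on $\mathbb R^d$.

(b) $d=1$ and $h$ is a log-concave sequence on an interval of $\mathbb Z$.

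(c) $h$ has bounded support, and either has a bounded density or is supported on a subset of $\mathbb Z^d$ whose differences generate $\mathbb Z^d$.

This covers the Gaussian mean, Poisson, binomial, multinomial, geometric and exponential models.

**Lemma 2** Let Assumption 3 hold and fix $\theta$. Suppose $b\to\infty$, $k/b\to\gamma\in(0,1)$ and $|a-km(\theta)|\le d$. Then the probability of silence under $s_{b,k,a}$ and $P^b_\theta$ tends to $(1-\gamma)^{d/2}$.

**Proof** Let $p^\vartheta_n$ be the density or mass function of $P^n_\vartheta$. The reciprocal of the silence probability is $\sup_x r_\theta(x)$, where
$$r_\vartheta(x)=p^\vartheta_{b-k}(x-a)\big/p^\vartheta_b(x).$$
We use the local limit theorem for bounded densities and lattices (see [17]). It states that $n^{d/2}p_n^\vartheta(x)$ differs by $o(1)$ from the $\mathcal N(0,I(\vartheta))$ density at $(x-nm(\vartheta))/\sqrt n$, uniformly in $x$ and for $\vartheta$ in compact sets. Taking $x$ near $bm(\theta)$ gives $\sup r_\theta\ge(1-\gamma)^{-d/2}-o(1)$.

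For the reverse bound, take any $x$ at which the numerator is positive. Then $x/b$ is a convex combination of a point of the convex support and the interior point $a/k$, the latter with weight $k/b$. Hence $x=bm(\vartheta)$ for some $\vartheta\in\Theta$, and
$$r_\theta(x)=r_\vartheta(x)\,\exp\{(\vartheta-\theta)^Ta-k(A(\vartheta)-A(\theta))\}. \tag{7}$$
By (1), the exponent is at most $O(1/k)$ for all $\vartheta$. It tends to $-\infty$ uniformly outside a fixed compact neighborhood of $\theta$. Inside that neighborhood, the local limit theorem gives $r_\vartheta(x)\le(1-\gamma)^{-d/2}+o(1)$. It remains to show that $r_\vartheta(x)$ is bounded elsewhere.

In case (c), $x/b$ stays in a compact subset of the interior of the convex support. The local limit theorem therefore still applies.

In case (a), $p_b^\vartheta$ is log-concave with mean $x$. By Jensen's inequality, $-\log p^\vartheta_b(x)$ is at most its entropy, which is at most $\frac12\log\det(2\pi e\,bI(\vartheta))$. A log-concave density with covariance $\Sigma$ is at most $C_d(\det\Sigma)^{-1/2}$ [18]. Applying this to the numerator bounds the ratio.

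Case (b) is the same, with two substitutions. An integer variable of variance $V$ has entropy at most $\frac12\log(2\pi e(V+\frac1{12}))$. If it is log-concave, its largest atom is at most $(1+V)^{-1/2}$ [19]. ∎

**Theorem 4** Let Assumption 3 hold. Run PDC with $k=\lfloor\gamma b\rfloor$, where $0<\gamma<1$. Put $\sigma=(1-\gamma)^{d/2}$ and $u=\gamma\sigma/(1-\sigma)$. As $b\to\infty$,
$$bR\to\frac1{1+u},\qquad \frac Db\to d\,\frac{\frac12+u(1-\frac\gamma2)}{1+u}.$$
Consequently $\limsup_{r\to0}rD_{\rm conj}(r)\le c_d$.

**Proof** Fix $\theta$ and $b$. By Theorem 2 the buffers are bounded in $L^1$, so $\omega/\nu\to m(\theta)$ in probability. Thus $|a-km(\theta)|\le d$ with probability tending to one.

For one agent, let $F$ and $G$ be the expected numbers of broadcasts and of silent decisions per step over $[1,T]$. Let $\bar n$ be its average expected buffer size. After a broadcast the buffer size runs through $0,\dots,b-1$. After a silent decision it runs through $b-k,\dots,b-1$. Up to terms that vanish as $T\to\infty$,
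$$bF+kG=1,\qquad \bar n=F\,\frac{b(b-1)}2+G\,\frac{k(2b-k-1)}2. \tag{8}$$
In the same limit, Lemma 2 gives $G=(\sigma+o(1))(F+G)$, where $o(1)$ refers to $b\to\infty$. Solving these equations gives the limits of $bF$ and $\bar n/b$.

Both quantities lie in $[0,1]$, so they can be integrated over the prior. Since $\nu=Nt+O(1)$ for fixed $b$, (6) converts buffer size into $D$ with the factor $d$. Finally, $u\to2/d$ as $\gamma\to0$, and the product of the two limits tends to $c_d$. ∎

### 5.2 Optimality Among Conjugate Protocols

A conjugate protocol may use several slots per step, partial messages, fractional batches, and any dependence on the history. None of these improves the constant.

**Theorem 5** For every regular family, $\liminf_{r\to0}rD_{\rm conj}(r)\ge c_d$.

**Proof** Fix $\delta\in(0,1)$ and a compact set $\mathcal K\subset\Theta$ of prior mass at least $1-\delta$. Work under $\theta\in\mathcal K$, with a large real scale $b$. All $o(1)$ terms refer to $b\to\infty$ and are uniform on $\mathcal K$.

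*Step 1: concentration of a buffer.* For admissible $n$, define
$$\psi_n(x)=\mathbb E\exp\Big\{-\frac{|X_n-x|^2}{2\delta b}\Big\},\qquad M(n)=\max_x\psi_n(x),\qquad y(n)=\delta M(n)^{-2/d}.$$
Suppose a silence of probability $\sigma$ changes the buffer size from $n$ to $n'$. By Theorem 2, the law of $X_n$ dominates $\sigma$ times a translate of the law of $X_{n'}$. Therefore
$$\sigma M(n')\le M(n). \tag{9}$$

Convolution gives $y(n+1)\ge y(n)$ for every $n$. We claim that, uniformly for $n\le2b$,
$$y(n)=\frac nb+\delta+o(1),\qquad y(n+1)-y(n)\ge\frac{1-o(1)}b. \tag{10}$$
It suffices to check this along sequences on which $\theta$ converges and $n/b\to v$. The central limit theorem gives $X_n/\sqrt b\Rightarrow\mathcal N(0,v\,\mathrm{Id})$. Hence $\psi_n(\sqrt b\,\xi)$ and $b(\Delta\psi_n)(\sqrt b\,\xi)$ converge, uniformly in $\xi$, to $\Psi$ and $\Delta\Psi$, where
$$\Psi(\xi)=\Big(\frac\delta{\delta+v}\Big)^{d/2}e^{-|\xi|^2/(2(\delta+v))}.$$
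This proves the first part of (10). It also shows that every maximizer of $\psi_{n+1}$ is $o(\sqrt b)$.

Taylor expansion gives $\psi_{n+1}=\psi_n+\frac12\Delta\psi_n+O(b^{-3/2})$. Evaluating at a maximizer of $\psi_{n+1}$ yields
$$M(n+1)\le M(n)\Big(1-\frac{d-o(1)}{2b(\delta+v)}\Big),$$
which is the second part of (10).

*Step 2: a potential.* Put $g=(d+4)/(d+2)$ and $u_1=4/(d(d+2))$. Define
$$U(y)=\begin{cases}u_1+g(1-y)-\frac12(1-y^2),&0\le y\le1,\\ u_1\,y^{-d/2},&y\ge1.\end{cases}$$
This function is positive and decreasing, has a Lipschitz derivative, and satisfies $U(0)=(d+4)/(2d)$. It has two further properties.

- We have $y-U'(y)\ge g$. Equality holds on $[0,1]$, and for $y\ge1$ the left side has derivative $1-y^{-d/2-2}\ge0$.
- The function $y^{d/2}U(y)$ is nondecreasing. Indeed, $\frac d2U+yU'$ equals $\frac{d+4}4(1-y)^2$ on $[0,1]$ and vanishes beyond.

*Step 3: drift.* Give agent $i$ the potential $\phi(n_i)=U(y(n_i))$. In any slot of that agent, $\sigma\phi(n')\le\phi(n)$. If $y(n')\ge y(n)$, this holds because $U$ is decreasing. Otherwise it follows from (9) and the second property.

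After any broadcast the potential is at most $U(0)$. A slot therefore raises the expected potential by at most $U(0)$ times the probability of a broadcast.

A new measurement lowers the potential by at least $(g-\delta-o(1)-n/b)/b$. For $n\le2b$ this follows from (10) and the first property. For $n>2b$ the bound is negative and the potential does not rise.

Sum over time, using $0\le\phi\le U(0)$. Then average over agents and integrate over $\mathcal K$. By (6) and $\nu\le\nu_0+Nt$,
$$\frac D{db}+U(0)\,bR\ \ge\ (1-\delta)(g-\delta-o(1)).$$
Choose $b=d/((d+2)r)$. If $R\le r$, the second term on the left is at most $g/2$. Letting $r\to0$ and then $\delta\to0$ gives $\liminf rD\ge d^2g/(2(d+2))=c_d$. ∎

### 5.3 The Price of Conjugacy

Unrestricted protocols are compared with a single-sensor problem. A sensor observes the standardized walk $X_1,\dots,X_w$ causally, and may reveal its whole past at times of its choice. An estimator forms $\hat X_j$ from what has been revealed and from the silences. With $B$ the number of transmissions, define
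$$W_\theta(w,\lambda)=\inf\frac1w\,\mathbb E\Big[\sum_{j=1}^w|X_j-\hat X_j|^2+\lambda B\Big].$$

**Lemma 3** For all $\theta$, $w$ and $\lambda\ge0$, every protocol satisfies
$$\liminf_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E_\theta\Big[t\,e[t]+\frac\lambda NB[t]\Big]\ge W_\theta(w,\lambda).$$

**Proof** Cut time into windows $(t_0,t_0+w]$ and take $t$ in one of them. Let $Y_i$ be the standardized sum of agent $i$'s measurements in $(t_0,t]$, and put $Y=\sum_iY_i$. Let $\mathcal G$ be generated by $H$ and all measurements up to $t_0$.

Let $\bar\pi$ be the centralized posterior with each measurement in $(t_0,t]$ replaced by $m(\theta)$. It is $\mathcal G$-measurable. Its sample-size hyperparameter is $\nu_c=\nu_0+Nt$, and its mode tends to $\theta$. In the coordinate (2) of $\bar\pi$,
$$\pi_t^c\propto\bar\pi\,e^{\xi^Tv},\qquad \sqrt{\nu_c}\,v-Y\to0\ \text{ in probability}.$$
Since $w$ is fixed, $Y$ has bounded fourth moments. Expanding the exponential and using (2) gives, in probability,
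$$\big\|2\sqrt{\nu_c}\,(\sqrt{\pi^c_t}-\sqrt{\bar\pi})-(\xi^TY)\sqrt{\bar\pi}\big\|_{L^2}\to0 .$$

The functions $\xi_j\sqrt{\bar\pi}$ are asymptotically orthonormal. Let $\mathcal P:L^2\to\mathbb R^d$ give the coefficients along their Gram–Schmidt orthonormalization, and put
$$Y'=2\sqrt{\nu_c}\,\mathcal P(\sqrt{\pi_t^c}-\sqrt{\bar\pi}),\qquad \hat Y=2\sqrt{\nu_c}\,\mathcal P(\sqrt{\pi_t}-\sqrt{\bar\pi}).$$
Then $Y'-Y\to0$ in probability, and $\hat Y$ is $\mathcal G$-measurable. The inequality $(p-q)\log(p/q)\ge4(\sqrt p-\sqrt q)^2$ gives $\nu_ce[t]\ge|Y'-\hat Y|^2$.

Project $Y'$ and $\hat Y$ onto a large ball. This does not increase their distance. For a large enough ball, the projection of $Y'$ is eventually as close to $Y$ in mean square as we wish. Hence
$$\nu_c\,\mathbb E_\theta e[t]\ge\mathbb E_\theta|Y-\mathbb E_\theta[Y|\mathcal G]|^2-o(1)=\sum_i\mathbb E_\theta|Y_i-\mathbb E_\theta[Y_i|\mathcal G]|^2-o(1).$$
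The equality uses conditional independence, which holds given $\mathcal G$ by the argument of Lemma 1.

Finally, give the estimator of $Y_i$ all random seeds, all other agents' data, and agent $i$'s data up to its last broadcast. Its error cannot increase, and agent $i$ becomes a sensor in the single-sensor problem. Summing over agents and windows completes the proof. ∎

The next lemma follows the rearrangement method of [12,13]. For a radius $\rho$, put
$$g_\rho=\frac{d\rho^2}{d+2},\qquad\lambda_\rho=\frac{\rho^4}{2(d+2)},\qquad f(x)=g_\rho-\min\{|x|^2,\rho^2\}.$$

**Lemma 4** Fix $K\ge1$ and let $\rho\to\infty$. Uniformly over $\theta$ in compact sets, deterministic points $x_j$, and stopping times $\tau\le K\rho^2$,
$$\mathbb E\sum_{0\le j<\tau}f(X_j-x_j)\le\lambda_\rho+o(\rho^4).$$

**Proof** The function $f$ is $2\rho$-Lipschitz and bounded by $\rho^2$. Use blocks of $\ell=\lceil\delta\rho^2\rceil$ steps. Round $\tau$ up to a block end, and replace $X_j$ by its value at the start of its block. The expectation changes by $O(K\sqrt\delta\,\rho^4)$.

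By the central limit theorem, the block increments can be coupled, independently across blocks, with $\mathcal N(0,\ell\,\mathrm{Id})$ vectors at mean distance $o(\sqrt\ell)$. For fixed $\delta$, substituting these vectors costs $o(\rho^4)$.

Let $\Gamma$ be this Gaussian density, and let $f_q$ be the sum of $f(\cdot-x_j)$ over block $q$. The remaining stopping problem has value at most $v_0(0)$, where
$$v_q=(f_q+\Gamma*v_{q+1})_+$$
and the terminal value is zero. Define $v_q^\circ$ in the same way with $\ell f$ in place of $f_q$. Each $v_q^\circ$ is radially nonincreasing.

Write $p\prec p^\circ$ if $\int_Ep\le\int_{E^*}p^\circ$ for every bounded measurable $E$, where $E^*$ is the centered ball of the same volume. Then $f_q\prec\ell f$. Sums and positive parts preserve this relation. By Riesz's rearrangement inequality, so does convolution with $\Gamma$, when both functions are nonnegative and $p^\circ$ is radially nonincreasing. Thus $v_0\prec v_0^\circ$, and continuity gives $v_0(0)\le v_0^\circ(0)$.

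Up to $O(K\sqrt\delta\,\rho^4)$, the value $v_0^\circ(0)$ is at most $\sup_\tau\mathbb E\int_0^\tau f(\beta_s)\,ds$, taken over bounded stopping times of a Brownian motion $\beta$. The $C^{1,1}$ function
$$\Phi(x)=\frac{(\rho^2-|x|^2)_+^2}{2(d+2)}$$
satisfies $\frac12\Delta\Phi+f\le0$ almost everywhere. Itô's formula therefore bounds the supremum by $\Phi(0)=\lambda_\rho$. Let $\delta\to0$. ∎

**Theorem 6** For every regular family, $rD_{\rm all}(r)\to c_d^*$ as $r\to0$.

**Proof** Fix $\eta>0$ and a compact set $\mathcal K$ whose interior has prior mass at least $1-\eta$.

*Lower bound.* In the single-sensor problem, condition on any randomization. Between transmissions the estimate is then a fixed sequence. Take $w=\lfloor K\rho^2\rfloor-1$ and apply Lemma 4 from time zero and from each transmission. For large $\rho$ and all $\theta\in\mathcal K$,
$$W_\theta\big(w,(1+\eta)\lambda_\rho\big)\ge g_\rho-(1+\eta)\lambda_\rho/w .$$
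Lemma 3 and Fatou's lemma give
$$D+(1+\eta)\lambda_\rho R\ge(1-\eta)(1-O(1/K))\,g_\rho .$$
Choose $\rho^2=d/r$, so that $\lambda_\rho r=g_\rho/2=c_d^*/r$. Let $r\to0$, then $K\to\infty$ and $\eta\to0$.

*Upper bound.* Use windows of length $w=\lceil\rho^3\rceil$, and let every agent broadcast at the end of each window. Let $\hat\theta$ be the posterior mode at the start of a window.

If $\hat\theta\notin\mathcal K$, let the agents broadcast every $\lceil\rho^2\rceil$ steps. By (6), such windows contribute $O(\eta\rho^2)$ to $D$. They contribute $O(\eta/\rho^2)$ to $R$.

If $\hat\theta\in\mathcal K$, let $y_i$ be the sum of agent $i$'s unsent measurements, standardized at $\hat\theta$. The agent broadcasts when $|y_i|\ge\rho$. In (3), put $\zeta=I(\hat\theta)^{1/2}(\theta'-\theta)$. The law $Q_{i,\theta'}$ is the tilt of $Q_{i,\theta}$ by $e^{\zeta^Ty_i}$, and $|y_i|<\rho$ at the end of each step. Taylor's theorem and Hoeffding's lemma give
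$$D_{\rm KL}(Q_{i,\theta}\|Q_{i,\theta'})\le\tfrac12\min\Big\{e^{\rho|\zeta|}\int(\zeta^Ty_i)^2\,dQ_{i,\theta},\ \rho^2|\zeta|^2\Big\}.$$

Condition on the start of the window. Both $\theta$ and $\theta'$ have the posterior at that time as their marginal law, so $Nt|\zeta|^2$ is uniformly integrable by (2). That posterior concentrates, while the window holds a fixed number of measurements. The joint law of $(\theta,\theta',y_i)$ therefore approaches in total variation the product of two copies of the posterior and the law of $y_i$ under $P_{\hat\theta}$.

Thus $\sqrt{Nt}\,\zeta$ is asymptotically $\mathcal N(0,2\,\mathrm{Id})$ and independent of $y_i$. Uniformly for $\hat\theta\in\mathcal K$, the conditional mean of $t\,e[t]$ is at most $\mathbb E_{\hat\theta}|y_i|^2+o(1)$.

Under $P_{\hat\theta}$, a measurement raises the mean of $|y_i|^2$ by $d$, and a triggered broadcast removes at least $\rho^2$. The broadcast rate is therefore at most $d/\rho^2+1/w$.

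A measurement raises the mean of $|y_i|^4$ by $(2d+4)|y_i|^2+O(\rho)$. A triggered broadcast removes at most $(1+\eta)\rho^4+C_\eta|x|^4$, where $x$ is the last standardized measurement. Summing over the window shows that the average of $\mathbb E_{\hat\theta}|y_i|^2$ is at most $(1+\eta)d\rho^2/(2d+4)+O(\rho)$.

Take $\rho^2=(1+C\eta)d/r$ with a suitable constant $C$. Then $R\le r$ for small $r$, and $rD\le c_d^*+O(\eta)+o(1)$. ∎

**Corollary 3** Under Assumption 3, $rD_{\rm conj}(r)\to c_d$, PDC attains this limit, and
$$\lim_{r\to0}\frac{D_{\rm conj}(r)}{D_{\rm all}(r)}=\frac{d+4}{d+2}.$$

**Proof** Combine Theorems 4, 5 and 6. ∎

### 5.4 A Guarantee at Every Price of Communication

The limit $r\to0$ is not uniform when the agents count rare events. The next result covers that case as well.

**Theorem 7** There is a universal constant $C$ with the following property. Let $d=1$ and let Assumption 3(a) or 3(b) hold. For every conjugate prior, every $N$ and every $\lambda>0$, PDC with a suitable adaptive cap has $D+\lambda R$ at most $C$ times that of any protocol.

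**Proof** Put $q(\theta)=1$ in case (a) and $q(\theta)=\min\{1,4I(\theta)\}$ in case (b). Define $J(\theta)=\min\{\lambda q(\theta),\sqrt\lambda\}$.

With $b=k=1$, PDC has zero error. Its limiting broadcast rate is at most $q(\theta)$. In case (b) this follows from Chebyshev's inequality, since the agent is silent exactly when its measurement equals $a$.

With $b=\lceil\sqrt\lambda\rceil$ and any $k$, the cost is at most $b-1+\lambda/b\le2\sqrt\lambda$. At the times $2^j$, let every agent empty its buffer. Until the next such time, use $b=k=1$ if $\lambda q(\hat\theta)\le\sqrt\lambda$, and the larger cap otherwise. Since $\hat\theta\to\theta$ and the costs are bounded, $D+\lambda R\le2\,\mathbb EJ(\theta)$.

For the converse, put $n=\lceil\sqrt\lambda\rceil$. We claim that for $n<j\le2n$ and every $x$,
$$\mathbb P\big(|X_j-x|\ge\sqrt j/8\big)\ge p_0:=c\min\{1,nq(\theta)\}, \tag{11}$$
where $c>0$ is universal.

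In case (a), the density of $X_j$ is at most $j^{-1/2}$ [18], which gives (11). In case (b), put $V=jI(\theta)$. In the original units the excluded interval is open and has length $\sqrt V/4$. Each atom is at most $(1+V)^{-1/2}$ [19]. If $V\le16$, the interval holds at most one integer and has mass at most $1-V/22$. If $V>16$, it holds at most $\sqrt V/2$ integers and has mass at most $1/2$. This proves (11).

In the single-sensor problem with $w=2n$, condition on any randomization, and let $p$ be the probability of at least one transmission. Until the first transmission, the estimates are deterministic. By (11) and $n^2\ge\lambda$, the total cost is at least
$$\lambda p+\frac{n^2}{64}(p_0-p)_+\ \ge\ \frac{\lambda p_0}{64}.$$
Dividing by $2n$ gives $W_\theta(2n,\lambda)\ge c'J(\theta)$. Lemma 3 and Fatou's lemma then give $D+\lambda R\ge c'\,\mathbb EJ(\theta)$ for every protocol. ∎

### 5.5 Comparison of Performance

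Table 1 collects the low-rate constants. The first two rows follow from (6), because the mean buffer sizes are $1/r-1$ and $(1/r-1)/2$.

**Table 1** Limit of $rD$ as $r\to0$, under Assumption 3

| Protocol | Exact conjugate posterior | Limit | $d=1$ |
|---|---|---|---|
| Random Broadcast [1] | yes | $d$ | $1$ |
| Periodic broadcast | yes | $d/2$ | $1/2$ |
| PDC (best conjugate protocol) | yes | $\frac{d^2(d+4)}{2(d+2)^2}$ | $5/18$ |
| Best unrestricted protocol | no | $\frac{d^2}{2(d+2)}$ | $1/6$ |

In this limit the gain of PDC over periodic broadcast is $9/5$ for $d=1$, and it tends to one as $d$ grows. Theorem 5 shows that no conjugate protocol gains more.

## 6 EVALUATION ON STANDARD MODELS

All figures in this section are computed from the formulas above. No simulations were run.

### 6.1 Gaussian Measurements

For $z\sim\mathcal N(\theta,\mathrm{Id})$ and $0<k<n$, rule (5) is
$$s(x)=\exp\Big\{-\frac{nk}{2(n-k)}\Big|\frac xn-\frac ak\Big|^2\Big\}.$$
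This is a trigger of the form found in [6]. When $a/k=\omega/\nu$, the Value of Information of [1] is an increasing affine function of $|x/n-a/k|^2$. In this model, PDC therefore compares that value with a shifted exponential random threshold, and it counts each silence as $k$ measurements at the predicted mean.

For $d=k=1$, the silence probability tends to $\sqrt{1-1/b}$. With $b=10$, (8) gives $R\approx0.035$ and $D\approx7.4$. At the same rate, periodic broadcast has $D\approx13.7$ and Random Broadcast has $D\approx27.5$.

### 6.2 Poisson Counts and Lifetimes

For Poisson counts, with an integer $a\ge0$ and $0<k\le n$, rule (5) is
$$s(x)=\frac{\mathrm{Bin}(a;\,x,\,k/n)}{\mathrm{Bin}(a;\,\lfloor an/k\rfloor,\,k/n)},\qquad \mathrm{Bin}(a;x,p)=\binom xa p^a(1-p)^{x-a}.$$
Silence turns a $\mathrm{Gamma}(\alpha,\beta)$ belief about the arrival rate into exactly $\mathrm{Gamma}(\alpha+a,\beta+k)$.

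For rare arrivals, $n=k=1$ and $a=0$ give zero error at a broadcast rate no larger than the arrival rate. Periodic broadcast needs rate one for zero error, so the gain is unbounded in this regime.

For an exponential lifetime, $n=1$, $k=0$ and $a>0$ give $s(x)=\mathbf 1\{x>a\}$. This is classical right-censoring. The freshness of the remaining buffer in Theorem 1 is then the memoryless property.

## 7 CONCLUSION

Data-dependent censoring is compatible with exact conjugate inference. In a regular exponential family, the compatible rules are precisely those of the form (4). For the families of Assumption 3, a simple algorithm built from these rules has the best low-rate tradeoff among conjugate protocols. It loses exactly a factor $(d+4)/(d+2)$ against unrestricted protocols.

The optimality results require a static parameter, identical sensors and reliable communication, and they concern long-run averages. Exactness extends to heterogeneous sensors and dynamic states by Corollary 2. The best tradeoff in those settings remains open, as does the exact constant for families outside Assumption 3.
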